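# Load Balancing for Every p-norm, With Few Reassignments in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit-size clients arrive online, each with a list of servers that can serve it, and earlier clients may be reassigned. Bernstein, Kopelowitz, Pettie, Porat and Stein achieve a constant competitive ratio for all $p$-norms at once with $O(1)$ *amortized* reassignments. We study a hard limit on the reassignments at *every* arrival. Let $n$ be a known bound on the number of vertices.

We give two deterministic algorithms for arbitrary bipartite graphs and all $p$-norms. For any fixed $\varepsilon>0$, the first is constant-competitive with $O(\log^\varepsilon n)$ reassignments per arrival. The second makes at most $k$ reassignments per arrival, moves no client more than $k$ times, and has ratio $O((k+1)(\log n)^{1/(k+1)})$. Thus one reassignment gives ratio $O(\sqrt{\log n})$, and $\log\log n$ reassignments give ratio $O(\log\log n)$.

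For the maximum load and $k\le\log\log n$, the second tradeoff is optimal among deterministic augmenting-path algorithms, and among deterministic algorithms that move each client at most $k$ times. A deterministic augmenting-path algorithm with constant ratio needs $(\log n)^{\Omega(1)}$ reassignments at some arrival. Finally, every algorithm with a constant ratio for the maximum load, even a randomized one, needs $\Omega(\log^* n)$ reassignments at some arrival. The amortized theorem therefore has no worst-case version.

**Keywords and phrases** Online Matching, Graph Orientation, Worst-Case Recourse

## 1 Introduction

In online load balancing, clients arrive one at a time and each must be given to a server able to serve it. If decisions are final, the best competitive ratio for the maximum load is $\Theta(\log n)$ [2]. A little freedom to change earlier decisions removes this loss. Gupta, Kumar and Stein [9] obtain a constant ratio with $O(1)$ amortized reassignments. Bernstein, Kopelowitz, Pettie, Porat and Stein [7] strengthen this by comparing each server with its own optimal load, which handles all $p$-norms together.

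**Amortized versus worst-case bounds**

These results bound an average. They do not promise that a given arrival disturbs few clients, or that a given client is disturbed few times. For general instances, the standard worst-case method is to double the capacities and use shortest augmenting paths. This gives a constant ratio with $O(\log n)$ reassignments (see [1, Lemma 3.1]).

Bender, Kopelowitz, Kuszmaul, Porat and Stein [3] asked for the optimal worst-case tradeoff when orienting a growing forest, and obtained much better bounds there using randomization. To our knowledge, even for forests, no deterministic algorithm had a constant ratio with $o(\log n)$ reassignments, or made both quantities $o(\log n/\log\log n)$. We achieve each of these on all bipartite graphs.

### 1.1 Bipartite matching with a reassignment budget

A set $S$ of servers is given. Clients arrive online, each with a nonempty set of neighboring servers. After each arrival the algorithm must have an assignment $A$ of the current clients $C$ to neighbors. We write $\mathrm{load}_A(s)$ for the number of clients on $s$. The algorithm knows an upper bound $n$ on $|C|+|S|$. Logarithms are in base 2.

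Let OPT be an assignment of the current clients that minimizes the 2-norm of the loads, and let $\mathrm{opt}(s)$ be its load on $s$. Then OPT minimizes every $p$-norm, $1\le p\le\infty$ [7, Theorem 2 and Corollary 9].

▶ **Definition 1.** For $K\ge1$, an algorithm is *$K$-balanced* if, after every arrival, $\mathrm{load}_A(s)\le K\max\{1,\mathrm{opt}(s)\}$ for every server $s$.

Such an algorithm is $2K$-competitive for every $p$-norm, because
$$\sum_s \mathrm{load}_A(s)^p\le K^p\sum_s\mathrm{opt}(s)^p+K^{p-1}|C|\le 2K^p\sum_s\mathrm{opt}(s)^p .$$

**Chains and monotone algorithms**

In a *chain*, the new client enters a server, a client of that server may then move to another server, and so on. An algorithm is *monotone* if no server's load ever decreases. Every algorithm that serves an arrival by one chain, or augmenting path, is monotone.

**Graph orientations**

If each client has two neighbors, the clients are the edges of a graph on $S$. Loads are then out-degrees and reassignments are edge flips.

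### 1.2 Our results

Our first result keeps the constant ratio of [7] with a worst-case budget far below $\log n$.

▶ **Theorem 2.** *For every fixed $\varepsilon\in(0,1]$ there is a deterministic $2^{O(1/\varepsilon)}$-balanced algorithm that serves every arrival by one chain with $O(\log^\varepsilon n)$ reassignments.*

Our second result treats smaller budgets.

▶ **Theorem 3.** *For every integer $k\ge0$ there is a deterministic $O((k+1)(\log n)^{1/(k+1)})$-balanced algorithm that serves every arrival by one chain with at most $k$ reassignments. It reassigns each client at most $k$ times in total, and makes $O(1)$ amortized reassignments.*

Both algorithms run in polynomial time, which we do not try to optimize. The next theorem matches them within two classes of algorithms.

▶ **Theorem 4.** *Let $K,k\ge0$ be integers with $\log n\ge 1+\binom{K+k+1}{k+1}$. Consider a deterministic algorithm that either*

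*(a) is monotone and makes at most $k$ reassignments per arrival, or*

*(b) reassigns each client at most $k$ times.*

*Then the algorithm can be forced to a load greater than $K$ while orienting a forest, where the optimal maximum load is 1.*

For $k\le\log\log n$ this forces ratio $\Omega((k+1)(\log n)^{1/(k+1)})$, so Theorem 3 is tight in both classes. For a constant ratio $K$ it forces $k=\Omega((\log n)^{1/K})$. Hence no deterministic monotone algorithm can keep a constant ratio while replacing the exponent $\varepsilon$ of Theorem 2 by $o(1)$.

Our last result places no restriction on the algorithm.

▶ **Theorem 5.** *Let $K,R\ge1$ be integers. There is an $n$, at most a tower of 2s of height $O(R)$ topped by $K$, for which the following holds. On instances with at most $n$ vertices and optimal maximum load 1, no algorithm guarantees both an expected maximum load of at most $K$ at each time and at most $R$ expected reassignments at each arrival. This holds for randomized algorithms against an oblivious adversary. In particular, a constant ratio requires $R=\Omega(\log^*n)$.*

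For unrestricted algorithms we leave a gap between Theorems 2 and 5.

**Results for graph orientation**

For an insertion-only graph of arboricity $\alpha$, we deterministically obtain out-degree $O(\alpha)$ with $O(\log^\varepsilon n)$ flips per insertion. We also obtain out-degree $O(\alpha\log\log n)$ with $O(\log\log n)$ flips. The randomized augmenting-path algorithm of [3] maintains out-degree 3 in forests with $O(\log\log n)$ flips, with high probability. By Theorem 4, no deterministic augmenting-path algorithm can match it.

### 1.3 Overview and Techniques for the Algorithms

As in [7], we keep solutions in the background, where changing them is free. We keep a whole sequence of them, called *plans*. When we act on part of a plan, we *pin* that part permanently. Pins may prevent a plan from accommodating a new client, who is then sent to a later plan. Hall's condition bounds the number of such clients by the number of pins. Our algorithms ensure that few pins reach late plans.

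For Theorem 3, clients move from plan to plan following the merging pattern of Bentley and Saxe [4]. For Theorem 2, many plans must share a constant capacity. Each server keeps two short *routes* to empty seats. We spend one route and use the next plan to turn the remaining routes into two per server again. As in [3], a binary tree of depth $O(\log\log n)$ supplies enough choices to avoid congestion.

### 1.4 Overview and Techniques for the Lower Bounds

Theorem 4 follows from a recursion in which the adversary collects servers that are already constrained and plays again among them.

For Theorem 5, we first construct clients with limited lifetimes that must move back and forth many times. We then simulate their departures using arrivals alone. Each client is adjacent to two copies of the system, and the adversary abandons one copy at random when the client's lifetime ends. A worst-case budget prevents the algorithm from saving the reassignments earned in abandoned copies.

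### 1.5 Related work

**Related work on online bipartite matching**

Bernstein, Holm and Rotenberg [6] maintain a maximum matching with $O(\log^2 n)$ amortized replacements. Krishnaswamy, Li and Suriyanarayana [13] give amortized bounds for unrelated machines. Shin, Kim, Lee and An [15] study worst-case budgets for matching problems and derive a bifactor guarantee for load balancing.

**Related work on graph orientations**

Kopelowitz, Krauthgamer, Porat and Solomon [12] bound both the out-degree and the worst-case flips by $O(\log n/\log\log n)$ for constant arboricity. Berglin and Brodal [5] obtain fewer flips with out-degree at least logarithmic. Both allow deletions. The closest result to Theorem 3 is the randomized algorithm of [3], which has out-degree $\log^\varepsilon n+1$ and $O(1/\varepsilon)$ flips on growing forests.

With deletions, the amortized number of flips has recently been brought far below $\log n$ [11, 16]. For constant out-degree, [17] proves an amortized lower bound of $\Omega(2^{\log^* n})$, even offline. That phenomenon corresponds to the first step in our proof of Theorem 5, for which we give a short Ramsey argument. The new step is the removal of deletions, which is impossible for amortized bounds by [9].

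## 2 Unit Instances and Plans

A *unit instance* is one in which all clients can be matched to distinct servers. In such an instance, at most $|U|$ clients have all their neighbors in a given set $U$ of servers. We call this Hall's condition.

The following reduction is a variant of the doubling of servers in [7].

▶ **Lemma 6.** *An algorithm with maximum load $K$ on unit instances with at most $3n^2$ vertices yields a $4K$-balanced algorithm for all instances with at most $n$ vertices. The reduction preserves chains and all the bounds on reassignments.*

**Proof.** Maintain classes $C_0,C_1,\dots$ of clients, where $C_i$ can be assigned with maximum load $2^i$. A new client joins the first class that retains this property, so $2^i<2n$. Run a separate copy of the algorithm on $C_i$, with $2^i$ copies of each server.

Let $x\in C_i$ with $i\ge1$, and let $s$ be a neighbor of $x$. We claim that $\mathrm{opt}(s)\ge 2^{i-1}$. Suppose not. Draw an arc $u\to v$ when OPT puts on $u$ a client adjacent to $v$, and let $W$ be the set of servers that can reach $s$.

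Every server in $W$ has optimal load at most $\mathrm{opt}(s)+1\le2^{i-1}$. Otherwise, shifting clients along a path to $s$ would decrease the 2-norm. Also, OPT assigns every client with a neighbor in $W$ to $W$.

Assign the clients of $C_{i-1}\cup\{x\}$ that have a neighbor in $W$ according to OPT. These include $x$. Assign the others according to an assignment of $C_{i-1}$ with maximum load $2^{i-1}$. They avoid $W$, so $x$ could have joined $C_{i-1}$, a contradiction.

The load on $s$ is therefore at most $K\big(1+\sum_{i\ge1:\,2^{i-1}\le\mathrm{opt}(s)}2^i\big)\le4K\max\{1,\mathrm{opt}(s)\}$. ◀

Until Section 5, all instances are unit instances.

▶ **Definition 7.** A *plan* has $c$ slots at each server and places a growing set of clients in distinct slots at neighboring servers. A slot may be *pinned*, after which its content, a client or nothing, never changes. A plan *refuses* a new client if the client cannot be added by rearranging the unpinned slots.

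Plans are only bookkeeping, so rearranging them costs no reassignments.

▶ **Lemma 8.** *A plan that currently has $f$ pinned slots has refused at most $f/c$ clients.*

**Proof.** Let $X$ be the set of refused clients. Adding clients and pins only adds constraints, so the plan still refuses each of them. Let $U$ be the smallest set of servers containing the neighbors of $X$ and the neighbors of every client in an unpinned slot of $U$.

Every unpinned slot of $U$ is occupied, since otherwise an augmenting path would admit a member of $X$. These occupants and $X$ have all their neighbors in $U$. Hall's condition gives $|X|+c|U|-f\le|U|$ and $|X|\le|U|$. Hence $f\ge|X|+(c-1)|U|\ge c|X|$. ◀

## 3 Online Matching with $k$ Reassignments

Let $B=\max\{10,\lfloor(\log 8n)^{1/(k+1)}\rfloor+1\}$. The *tier* of a positive integer $g$ is the largest $i$ such that $B^i$ divides $g$. If $g$ has tier $i$, let $\mathrm{next}(g)$ be the first multiple of $B^{i+1}$ after $g$. Its tier is larger than $i$.

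We keep plans $1,2,\dots$, each with 8 slots per server. The *rank* of a new client is one more than the largest index of a plan that refuses it, or 1 if there is no such plan. This is well defined, because a plan without pins never refuses. We add the client to every plan whose index is at least its rank. We then place it, using its rank as its label.

To *place $x$ with label $g$*, where $g$ has tier $i$, do the following.

1. Pin the slot of $x$ in plan $g$, and assign $x$ to the server $s$ of that slot. Let $\tau(s)$ be the largest label ever placed on $s$.
2. Call a client on $s$ *stale* if its label $h$ has tier $i$ and $\mathrm{next}(h)\le\tau(s)-B^{i+1}$. If there is a stale client, evict one and place it with label $\mathrm{next}(h)$.

A client's labels increase, so every placement pins a new slot. Let $f_g$ count the placements with label $g$, and put $W=\sum_g2^gf_g$. We first deduce the theorem from the next lemma, and then prove the lemma.

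▶ **Lemma 9.** *After every placement, $W\le8|C|$.*

**Proof of Theorem 3.** By Lemma 9, every label is at most $\log8n<B^{k+1}$. Thus only $O(\log n)$ plans are needed, and all tiers are at most $k$. Tiers strictly increase along a chain and along the history of any one client. This gives both bounds of $k$ on reassignments. There are at most $W/2\le4|C|$ placements in total.

The number of clients of tier $i$ on $s$ increases only when a placement of that tier finds no stale client. At that moment, each of their labels $h$ satisfies
$$\tau(s)-B^{i+1}<\mathrm{next}(h)<\tau(s)+B^{i+1}.$$
There are at most two possible values of $\mathrm{next}(h)$, and hence fewer than $2B$ possible labels. Each label accounts for at most 8 clients on $s$. The load is therefore at most $16B(k+1)$, and Lemma 6 finishes the proof. ◀

**Proof of Lemma 9.** Give a placement with label $g$ weight $2^g$. First placements with label 1 weigh at most $2|C|$. A client of rank $g+1\ge2$ was refused by plan $g$. By Lemma 8, the remaining first placements weigh at most $\sum_g2^{g+1}f_g/8=W/4$.

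Every other placement follows an eviction. Fix a server $s$ and a tier $i$. Each pinned slot accounts for at most one eviction, so any given new label results from at most $8B$ evictions of tier $i$ from $s$. That new label is at most $\tau(s)-B^{i+1}$. The placements following evictions from $s$ thus weigh at most
$$\sum_{i\ge0}16B\cdot2^{\tau(s)-B^{i+1}}\le32B\cdot2^{\tau(s)-B}\le\tfrac12\,2^{\tau(s)}.$$
The sum of $2^{\tau(s)}$ over the servers used so far is at most $W$. Hence $W\le2|C|+W/4+W/2$. ◀

## 4 Online Matching with a Constant Ratio

We build the algorithm recursively from procedures that may turn away a small fraction of their clients. A *seat* is a unit of actual capacity at a server.

▶ **Definition 10.** A *$(K,R,H,\Lambda)$-filter* is a deterministic procedure with $K$ initially empty seats per server. It supports two operations, in any order.

- *Close a server.* The filter never again changes a seat of that server.
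- *Offer a new client.* The filter either *refuses* the client and moves nothing, or *accepts* it and performs a chain through at most $R$ seats. The chain ends either in an empty seat or with the last displaced client being *released* from the filter.

If $a$ clients have been accepted and $b$ servers closed, then at most $2^{-H}a+\Lambda b$ clients have been refused, and at most $\Lambda b$ have been released.

▶ **Lemma 11.** *For every integer $H\ge1$ and every $\Lambda\ge2$ there is a $(2,H,H,\Lambda)$-filter.*

In this section $B$ is an integer with $4\le B=O(\log n)$. Let $j$ be the least positive integer for which
$$\ell=B(j+1),\qquad \Delta=4\ell,\qquad M=2^j$$
satisfy $M\ge2\Delta(\log2n+3\Delta)$. Put
$$\rho=6\ell B,\qquad\Gamma=(B+1)^{2\rho+2}.$$
Then $j=O(\log\log n)$ and $\log\Gamma=O(B^2(\log\log n)^2)$.

The main lemma multiplies $H$ while only adding to the length of the chain.

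▶ **Lemma 12.** *Suppose there is a $(K,R,H,\Lambda)$-filter with $\Lambda\ge\Gamma$ and $2^H\ge288\Lambda$. Then there is a $(2K+16,\ R+\ell,\ BH/2,\ 36\Lambda)$-filter.*

**Proof of Theorem 2.** Let $r=\lceil3/\varepsilon\rceil$ and $B=2\lceil(\log n)^{1/r}\rceil+2$. Start from Lemma 11 with $\Lambda=\Gamma$ and $H=\lceil\log(288\Gamma)\rceil$, and apply Lemma 12 $r$ times. Its hypotheses persist, since $H$ at least doubles each time.

The resulting filter has $K<18\cdot2^r$, $H>\log n$, and
$$R=O(B^2(\log\log n)^2)+r\ell=O(\log^\varepsilon n).$$
Offer it all the clients and close no server. It releases no client, and it refuses at most $2^{-H}n<1$. Now apply Lemma 6. ◀

**Proof of Lemma 11.** On the open servers, draw an arc $u\to v$ if a client on $u$ is adjacent to $v$. Let $d(s)$ be the distance from $s$ to an open server with an empty seat, and let $d(s)=\infty$ for closed servers. Accept a client if it has a neighbor with $d(s)<H$, and use a shortest chain.

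Distances never decrease. This is clear when a server is closed. In a shortest chain, every client enters a neighbor of minimum old distance. The old distances therefore still satisfy $d(u)\le d(v)+1$ on every arc, and they vanish at the open servers with empty seats. So they are lower bounds on the new distances.

Let $U_i=\{s:d(s)\ge i\}$. For $i\ge1$, each open server of $U_i$ has two clients, whose neighbors all lie in $U_{i-1}$. Hall's condition gives $2(|U_i|-b)\le|U_{i-1}|$, that is,
$$|U_i|-2b\le(|U_{i-1}|-2b)/2.$$
Since $|U_1|\le a/2+b$, we get $|U_H|\le2^{-H}a+2b$. Every refused client has all its neighbors in $U_H$, so Hall's condition bounds their number. No client is ever released. ◀

The rest of this section proves Lemma 12. We begin with a selection lemma, then handle clients that arrive in ordered stages, and finally remove the assumption on their order.

### Selecting without conflicts

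We need an online form of an independent transversal (compare [10]). The proof uses pessimistic estimators [14].

▶ **Lemma 13.** *Consider at most $2n$ disjoint sets, called parts, each with at most $M$ options. Under a symmetric relation, each option conflicts with at most $\Delta$ options. Distinct parts of size $M$ are requested in any order. There is a deterministic rule that selects an option from each requested part so that no two selections conflict. The rule uses only its own history, the conflicts of the options in the requested part, and the identities of the parts containing the conflicting options.*

**Proof.** An option *threatens* a part $P$ if it conflicts with an option of $P$. Let $h(P)$ count the selected options that threaten $P$. Let $e(P)\le M\Delta$ count the options of previously requested parts that threaten $P$. We maintain
$$\Phi=\sum_P2^{h(P)}(1+2/M)^{-e(P)}\le2n.$$
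This implies $h(P)\le\log2n+3\Delta$. So at most $\Delta h(P)\le M/2$ options of any part $P$ conflict with earlier selections.

Choose uniformly among the remaining options of the requested part. If $d$ options of that part threaten $P$, then the expectation of $2^{h(P)}$ is multiplied by at most $1+2d/M\le(1+2/M)^d$, while $e(P)$ increases by $d$. Thus $\Phi$ does not increase in expectation. The rule takes a remaining option that minimizes $\Phi$. Only the terms of threatened parts affect this choice. ◀

### Escape routes

A *staged input* consists of the following.

- Injective maps $\sigma_0,\dots,\sigma_B$ from clients to neighboring servers, with nested, increasing domains.
- Disjoint sets $T_0,\dots,T_B$ of clients, with $T_g$ in the domain of $\sigma_g$. We call $\sigma_g(x)$ the *entry* of $x\in T_g$.

Let $G_g$ be the graph on $S$ that joins $\sigma_i(y)$ and $\sigma_{i'}(y)$ for every client $y$ and all $i,i'\le g$ for which these are defined. Its degrees are at most $B(B+1)$, so a ball of radius $\rho+1$ has at most $\Gamma$ servers.

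Even and odd stages are treated separately, each with 8 seats per server. A *route from $s$* is a sequence of seats on distinct servers. Its first seat is at $s$, its last seat is empty, and every other seat holds a client adjacent to the server of the next seat. We *send* a new client along a route by giving it the first seat and shifting the occupants forward.

We construct seatings $A_g$ and, for each server $s$, two routes $\alpha_g(s)$ and $\beta_g(s)$ from $s$ in $A_g$. We call the $\beta$-routes *backups*. The invariants are as follows.

**(R1)** The routes of stage $g$ are seat-disjoint and together use at most 4 seats of any server.

**(R2)** Each has at most $1+(\lfloor g/2\rfloor+1)(j+1)\le\ell$ seats.

**(R3)** Every seated client $y$ is at some $\sigma_i(y)$ with $i\le g$, and a route through its seat takes it to another such server. In particular, routes are paths in $G_g$.

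For $g=-2,-1$, all seats are empty and each route is a single seat. For $g\ge0$, obtain $A_g$ from $A_{g-2}$ by sending each $x\in T_g$ along $\alpha_{g-2}(\sigma_g(x))$. By (R1), these operations do not interfere, and all the backups remain valid.

At each server, take the first four seats not used by the backups. Call two of them *start* seats and two *transit* seats. A seat holding $y$ *points to* $\sigma_g(y)$. Since $\sigma_g$ is injective, at most one seat points to any server.

Each occupied start seat defines a tree. Its root is the server to which the seat points. The children of a server are the servers to which its transit seats point. We stop at depth $j$. Following pointers backward from a node determines its ancestors and its start seat uniquely. Therefore no server appears twice in one tree, or in two different trees.

Each start seat $z$ now yields a new route.

- If $z$ is empty, the route is $z$ alone.
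- If the tree of $z$ has an empty transit seat at depth less than $j$, the route follows the pointers from $z$ to such a seat.
- Otherwise the tree has $M$ leaves at depth $j$. The route follows the pointers to one leaf $v$ and continues along $\beta_{g-2}(v)$.

We choose the leaves by Lemma 13. The part of a start seat consists of the backups of the depth-$j$ nodes of its tree. Two backups conflict if they share a server. By (R1) and (R2), each conflicts with at most $4\ell=\Delta$ backups.

If a resulting sequence visits a server twice, delete its seats from the earlier visit up to, but not including, the later one. The two routes obtained from the start seats of $s$ are $\alpha_g(s)$ and $\beta_g(s)$.

The new routes are seat-disjoint. At each server they use at most two start seats, one transit seat, and one seat of a selected backup. This proves (R1). Lengths increase by at most $j+1$, which proves (R2), and (R3) holds by construction.

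Fix all tie-breaking rules. A *run* of this construction is then determined by the staged input and the order of requests at each stage. The *record* $D_g(s)$ consists of the contents of the seats of $s$ in $A_g$ and the two routes from $s$.

▶ **Claim 14.** *Apart from the history of selections at stage $g$, computing $D_g(s)$ requires only information within distance $6\ell$ of $s$ in $G_g$. This information consists of the records $D_{g-2}$, the maps $\sigma_0,\dots,\sigma_g$, and the entries of $T_g$.*

**Proof.** The contents and the roles of a server's seats depend on the old routes through it. They are therefore determined by information within distance $\ell$ of that server. The trees of $s$ lie within distance $j+1\le\ell$ of $s$. A backup that conflicts with the backup of a leaf starts within distance $2\ell$ of that leaf. Its part is identified by following at most $j+1$ pointers backward. These distances sum to less than $6\ell$. ◀

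### Sealing

**Proof of Lemma 12.** We use copies $F_0,\dots,F_B$ of the given filter. Copies of equal parity share $K$ seats per server, and each copy regards a seat it has never used as empty. We use 16 further seats per server for the routes. When a server is closed for the new filter, we close it for every $F_g$.

We also keep plans $\sigma_0,\dots,\sigma_B$ with one slot per server, and initially empty sets $T_0,\dots,T_B$. To *seal* a server at level $i$ is to pin its slots in plans $0,\dots,i$. The server then counts as sealed at every level up to $i$.

An offered client $x$ is handled as follows.

1. Let $g_0$ be one more than the largest index of a plan that refuses $x$, or 0 if there is none. Offer $x$ to $F_{g_0},\dots,F_B$ until one accepts. If none does, refuse $x$ and give it rank $B+1$. If $F_g$ accepts, give $x$ rank $g$ and add it to plans $g,\dots,B$.

2. If the chain of $F_g$ releases a client, that client *retires*. Otherwise the chain ends in a seat that $F_g$ regards as empty. Close the server of that seat for $F_{g-2},F_{g-4},\dots$. If the seat held a client of one of those copies, that client retires.

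3. Suppose a client $y$ retires. Its *stage* is the least $h$, at least the rank of $y$, for which $s=\sigma_h(y)$ is not sealed at level $h$. Pin the slot of $y$ in plan $h$. If $h\ge2$, seal at level $h-2$ every server within distance $\rho+1$ of $s$ in $G_{h-2}$.

4. Compute $\alpha_{h-2}(s)$, recursively computing and storing any records that are needed and not yet stored. If this route meets a server that is closed for the new filter, release $y$. Otherwise add $y$ to $T_h$ and send it along the route.

The stage exists because nothing is sealed at level $B$. Sharing seats is safe: a copy cannot enter a server used by a higher copy of its parity, and it never again touches a server at which it lost a client. The moves form one chain through at most $R+\ell$ seats.

*The stored records remain valid.* By Claim 14, the recursion in step 4 reads only plans and entries with indices at most $h-2$, within distance $\rho$ of $s$ in $G_{h-2}$. Step 3 makes this information permanent. It pins the clients planned at these servers, as well as their other positions in plans $0,\dots,h-2$. It also prevents any later client of stage at most $h-2$ from entering there.

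Thus repeating the stored computations in their original order on the current staged input gives the same results. Computing the missing records, stage by stage, extends them to a run. In particular, Lemma 13 never fails, and the stored routes satisfy (R1)–(R3).

*The routes can be executed.* Suppose $y\in T_h$ and $y'\in T_{h'}$ have routes that share a seat, where $h'<h$. The stages have equal parity, and the two entries are within distance $2\ell$ in $G_{h-2}$. Had $y$ retired first, it would have sealed the entry of $y'$ at level $h-2\ge h'$, and $y'$ could not have received stage $h'$. So $y'$ retired first.

Each seat is therefore changed in increasing order of stage, and at most once per stage. By induction over time, whenever a client of stage $h$ is sent, the seats on its route have their contents from $A_{h-2}$, as required.

*Counting releases.* Let $b$ be the number of servers closed for the new filter. Clients of one stage have distinct entries. By (R1), a closed server causes at most four releases per stage. The total is at most $4(B+1)b\le36\Lambda b$.

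*Counting refusals.* Let $n_g$ count the clients of rank $g$, let $t_g$ count those of stage $g$, and let $f_g$ count the servers sealed at level $g$. Write $n_{\ge g}$ and $t_{\ge g}$ for tail sums.

At most $b+n_{\ge g+2}$ servers are closed for $F_g$. A client of rank $g$ retires by being released from $F_g$ or displaced by a higher copy. So at most $2\Lambda(b+n_{\ge g+2})$ such clients retire. For $0\le g\le B$ we have
$$f_g\le\Gamma t_{\ge g+2},\tag{1}$$
$$t_g\le2\Lambda(b+n_{\ge g+2})+\Gamma t_{\ge g+1},\tag{2}$$
$$n_{g+1}\le2^{-H}n_g+\Lambda(b+n_{\ge g+2})+f_g+t_g.\tag{3}$$

Inequality (1) is the bound on the size of a ball. For (2), a client of stage $g$ and smaller rank is pinned in plan $g-1$ at a server sealed at level $g-1$. There are at most $f_{g-1}$ such clients. For (3), a client of rank $g+1$ was refused by $F_g$ or by plan $g$. That plan has at most $f_g+t_g$ pins, so Lemma 8 applies.

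Put $\gamma=2^{H-2}$, so that $\gamma\ge72\Lambda\ge72\Gamma$. Let
$$X=\sum_{g=0}^{B+1}\gamma^gn_g,\qquad Y=\sum_{g=0}^B\gamma^gt_g.$$
Any nonnegative sequence $u$ satisfies $\sum_g\gamma^gu_{\ge g+d}\le2\gamma^{-d}\sum_g\gamma^gu_g$. Hence (1) gives $\sum_g\gamma^gf_g\le Y$. Likewise, (2) gives
$$Y\le4\Lambda\gamma^Bb+4\Lambda\gamma^{-2}X+Y/2,$$
so $Y\le8\Lambda\gamma^Bb+8\Lambda\gamma^{-2}X$. Multiplying (3) by $\gamma^{g+1}$ and summing, we get
$$\begin{aligned}X&\le n_0+X/4+2\Lambda\gamma^{B+1}b+2\Lambda X/\gamma+2\gamma Y\\&\le n_0+X/4+18\Lambda\gamma^{B+1}b+18\Lambda X/\gamma.\end{aligned}$$
Since $18\Lambda/\gamma\le1/4$, it follows that $X\le2n_0+36\Lambda\gamma^{B+1}b$. If $a\ge n_0$ clients have been accepted, the number refused is
$$n_{B+1}\le2\gamma^{-(B+1)}a+36\Lambda b\le2^{-BH/2}a+36\Lambda b.$$
This is the required bound. ◀

## 5 Lower Bounds

### Monotone algorithms and limits per client

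**Proof of Theorem 4.** For $K\ge0$ and $k\ge-1$, let $m(K,k)=2^{\binom{K+k+1}{k+1}}$. We give an adaptive strategy that inserts a forest on $m(K,k)$ vertices. It *wins* if some load exceeds $K$, or if the relevant number of reassignments exceeds $k$. The resulting instance has fewer than $2m(K,k)\le n$ servers and clients.

If $K=0$ or $k=-1$, one edge wins. Otherwise we use the identity
$$m(K,k)=m(K-1,k)\,m(K,k-1).$$

*(a)* Play $m(K,k-1)$ disjoint copies of the $(K-1,k)$ strategy. Unless we have already won, each copy $i$ has a vertex $v_i$ of load $K$, and this load cannot decrease. Now play the $(K,k-1)$ strategy on the vertices $v_i$, counting only the new edges.

The algorithm is monotone in this new game. Indeed, the number of new edges on $v_i$ is the total load of copy $i$ minus its fixed number of old edges. So the strategy produces a load above $K$, or an arrival that flips at least $k$ new edges. At that arrival some $v_i$ gains a new edge. Either its load exceeds $K$, or it loses an old edge, which is one more flip.

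*(b)* Play $m(K-1,k)$ disjoint copies of the $(K,k-1)$ strategy. Unless we have already won, each copy contains an edge that has been reassigned $k$ times and cannot move again. Let $v_i$ be the vertex holding it. Play the $(K-1,k)$ strategy on the $v_i$. Either an edge is reassigned too often, or some $v_i$ holds $K$ new edges in addition to its old one. ◀

To obtain the consequences in Section 1.2, use $\binom ab\le(ea/b)^b$. With $b=k+1$, this gives the bound $\Omega((k+1)(\log n)^{1/(k+1)})$ whenever $k+1\le\frac12\log\log n$. With $b=K$, it gives $\Omega(\log\log n)$ for all $k\le\log\log n$, which covers the remaining range. For constant $K$, use $\binom{K+k+1}{K}\le(k+2)^K$.

### Arbitrary algorithms

Put $q=2R$ and $D=4K$, and consider times $1,\dots,L$. A *server type* is a set of $q$ times. A *client type* is a set $e=\{t_1<\dots<t_{2q}\}$ of $2q$ times. It is *active* during $[t_1,t_{2q}]$, and its two server types are
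$$u(e)=\{t_1,t_3,\dots,t_{2q-1}\},\qquad v(e)=\{t_2,t_4,\dots,t_{2q}\}.$$

▶ **Lemma 15.** *There are an $L$ and nonnegative integer weights $w_e,w_u$ on the types such that $\sum_ew_e>D\sum_uw_u$ and the following holds. At each time, the weight of each active client type can be split integrally between its two server types so that each type $u$ receives at most $w_u$. The number $L$ and all the weights are bounded by a tower of height $O(R)$ topped by $K$.*

Again we apply the lemma before proving it.

**Proof of Theorem 5.** For each $x\in\{0,1\}^L$, create a *copy* containing $2w_u$ servers of each type $u$. Draw $\xi\in\{0,1\}^L$ uniformly. Copy $x$ is *alive* in round $t$ if it agrees with $\xi$ on the first $t-1$ bits. Write $x^{(b)}$ for $x$ with bit $b$ flipped.

Let type $e$ be active during $[a,b]$. In round $a$, each alive copy $x$ receives a batch of $w_e$ clients, which we say are *born* in $x$. They are adjacent to all servers of types $u(e)$ and $v(e)$ in the copies $x$ and $x^{(b)}$. No client ever departs.

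We first check that this is a unit instance. Let $d(x)$ be the first bit at which $x$ differs from $\xi$, with $d(\xi)=\infty$. The batch above has $a\le d(x)$.

- If $d(x)\le b$, assign the batch within $x$, using the split for time $d(x)$.
- Otherwise $d(x^{(b)})=b$. Assign the batch within $x^{(b)}$, using the split for time $b$.

Each copy $y$ receives only types active at time $d(y)$, and at most two batches of each. Its $2w_u$ servers of each type $u$ therefore suffice.

Suppose an algorithm has both guarantees. For $e$ active at time $t$, let $p_{e,t}$ be the expected number of clients of type $e$, born in $\xi$, that are on servers of type $u(e)$ after round $t$.

Given the history through round $t$, the copy $\xi$ is uniform among the alive copies. Moreover, a client of an active type that was born in an alive copy has all its neighbors in alive copies. Averaging the load guarantee over those copies gives, for every $u$ and $t$,
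$$\sum_{e:\,u(e)=u}p_{e,t}+\sum_{e:\,v(e)=u}(w_e-p_{e,t})\le2Kw_u,$$
where the sums range over types active at $t$. Sum this over all $u$ and all $t\in u$, and write $t_1<\dots<t_{2q}$ for the times of $e$. Rearranging gives
$$\sum_e\sum_{i=1}^q(p_{e,t_{2i}}-p_{e,t_{2i-1}})\ge q\sum_ew_e-2Kq\sum_uw_u>\frac q2\sum_ew_e=R\sum_ew_e.$$

The left side is at most the expected total number of reassignments of clients born in $\xi$. In any round, the expected number of such reassignments is at most the expected number of all reassignments, divided by the number of alive copies. This is at most $R$ times the number of arrivals per alive copy in that round. Summing over the rounds gives at most $R\sum_ew_e$, a contradiction.

The number of vertices is at most $2^L(2\sum_uw_u+\sum_ew_e)$, which is a tower of the claimed height. ◀

**Proof of Lemma 15.** The weights and their splits form a rational polyhedral cone. Suppose that $\sum_ew_e\le D\sum_uw_u$ throughout this cone. Linear programming duality gives nonnegative numbers $y_{u,t}$ and $z_{e,t}$, the latter for the times when $e$ is active, such that
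$$\sum_ty_{u,t}\le D,\qquad\sum_tz_{e,t}\ge1,\qquad z_{e,t}\le\min\{y_{u(e),t},\,y_{v(e),t}\}.$$

Given times $a_1<\dots<a_{4q-1}$, let $e=\{a_1,a_3,\dots,a_{4q-1}\}$. Color this set of times with an index $i\le4q-2$ for which $\sum_{t\in[a_i,a_{i+1}]}z_{e,t}\ge1/(4q)$.

By Ramsey's theorem, for sufficiently large $L$ there is a set $Z$ of $4q-3+2(4qD+1)$ times whose $(4q-1)$-subsets all have the same color $i$. The Erdős–Rado bound [8] shows that it suffices for $L$ to be a tower of height $O(q)$ topped by a polynomial in $q$ and $D$.

Fix $a_1,\dots,a_{i-1}$ as the first elements of $Z$, and $a_{i+2},\dots,a_{4q-1}$ as its last elements. The remaining elements give $4qD+1$ choices of $(a_i,a_{i+1})$ whose intervals are pairwise disjoint. Exactly one of $a_i,a_{i+1}$ belongs to $e$. Thus one of the two server types of $e$, say $u$, contains neither and is the same for all these choices. It follows that
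$$\sum_ty_{u,t}\ge\frac{4qD+1}{4q}>D,$$
a contradiction.

Hence the cone contains a point with $\sum_ew_e-D\sum_uw_u\ge1$. Take a basic solution of this system and clear denominators. By Cramer's rule, the resulting integers have $L^{O(q)}\log D$ bits, which gives the stated bound. ◀

## References

1. S. Assadi, A. Bernstein, and Z. Langley. Improved bounds for distributed load balancing. In *DISC*, 2020. arXiv:2008.04148.
2. Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. In *SODA*, 1992.
3. M. A. Bender, T. Kopelowitz, W. Kuszmaul, E. Porat, and C. Stein. Incremental edge orientation in forests. In *ESA*, 2021. arXiv:2107.02318.
4. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1(4):301–358, 1980.
5. E. Berglin and G. S. Brodal. A simple greedy algorithm for dynamic graph orientation. *Algorithmica*, 82:245–259, 2020.
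6. A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. In *SODA*, 2018. arXiv:1707.06063.
7. A. Bernstein, T. Kopelowitz, S. Pettie, E. Porat, and C. Stein. Simultaneously load balancing for every p-norm, with reassignments. In *ITCS*, 2017.
8. P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.* (3), 2:417–439, 1952.
9. A. Gupta, A. Kumar, and C. Stein. Maintaining assignments online: Matching, scheduling, and flows. In *SODA*, pages 468–479, 2014.
10. P. E. Haxell. A note on vertex list colouring. *Combin. Probab. Comput.*, 10(4):345–347, 2001.
11. S. Hiken and N. Wein. Dynamic edge orientation on low-arboricity graphs: Breaking the $\log n$ barrier. arXiv:2611.10161, 2026.
12. T. Kopelowitz, R. Krauthgamer, E. Porat, and S. Solomon. Orienting fully dynamic graphs with worst-case time bounds. In *ICALP*, pages 532–543, 2014.
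13. R. Krishnaswamy, S. Li, and V. Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. In *STOC*, pages 775–788, 2023.
14. P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2):130–143, 1988.
15. Y. Shin, K. Kim, S. Lee, and H.-C. An. Online graph matching problems with a worst-case reassignment budget. arXiv:2003.05175, 2020.
16. Dynamic edge orientation in iterated logarithmic time. arXiv:2612.13679, 2026.
17. Superconstant recourse lower bounds for dynamic edge orientation. arXiv:2612.27990, 2026.
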